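# Polynomial Approximation Ratios for Strategyproof-in-Expectation Base Station Deployment in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless powered spatial crowdsourcing, a mobile base station (BS) is deployed according to the locations reported by $N$ workers, and power costs grow as the $\alpha$-th power of distance, with $\alpha\ge2$. Even with equal transmission rates, every deterministic strategyproof mechanism has an approximation ratio exponential in $\alpha$. In this paper, we determine how far randomization improves on this. We assume that the BS has a fixed height and may be placed anywhere over the plane, that each worker minimizes its expected power, and that the rates are public and within a factor $\rho$ of each other. First, we construct a strategyproof lottery with ratio $O(\rho N^5\alpha^7)$, which improves on the exponential bounds for large $\alpha$. Then, for $N\ge3$ and worst-case rates, we prove a lower bound of $\frac19\min\{2^\alpha,N\rho\}^{1/54}$ for all strategyproof lotteries. Whenever $N\ge3$ and $N\rho\ge\alpha$, the best ratio for worst-case rates is $\min\{2^\alpha,N\rho\}^{\Theta(1)}$. We also show that lotteries confined to the convex hull of the reports still have an exponential ratio.

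## I. Introduction

Jiao, Wang, Niyato, Lin and Kim [1] proposed a spatial crowdsourcing (SC) framework in which a mobile BS collects the workers' data and charges their devices. Each worker wants the BS nearby and may misreport its location to attract it. The SC platform therefore needs a strategyproof deployment mechanism that uses no payments. For the median mechanism, [1, Proposition 2] states the approximation ratio
$$2^{\alpha/2}N^{\alpha/2-1}\,r_{\max}/r_{\min},$$
where $\alpha$ is the path-loss exponent and $r_{\max},r_{\min}$ are the extreme transmission rates. Its rapid growth led the authors to Bayesian and learning based designs.

For equal rates and zero height, the median's tight ratio is now known to be $2^{\alpha-1}$ [5]. No deterministic mechanism avoids exponential growth. This leaves two questions. First, can a randomized mechanism avoid it without any prior information? Second, what limits such a mechanism?

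The answers depend on a feature of the model in [1]. A worker's utility is linear in its transmission power, so it evaluates a lottery by the $\alpha$-th moment of its distance to the BS. An exponentially rare, distant deployment can then matter as much as the usual one. We use such deployments in place of payments.

Our contributions are as follows. Throughout, the BS may be placed anywhere, and strategyproofness refers to expected power.

- We construct a strategyproof mechanism in the plane under which every worker's expected path loss is $O(N^4\alpha^7)$ times the smallest possible maximum path loss. Its ratio for the platform's cost is $O(\rho N^5\alpha^7)$ when $r_{\max}/r_{\min}\le\rho$.
- For $N\ge3$ and worst-case rates, we prove that every strategyproof mechanism has ratio at least $\frac19\min\{2^\alpha,N\rho\}^{1/54}$. In the plane, this determines the logarithm of the best ratio up to a constant factor whenever $N\rho\ge\alpha$.
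- We find the threshold for asymptotic efficiency in every dimension. For $N\ge3$ and worst-case rates, the $\alpha$-th root of the best ratio tends to $1$ as $\alpha\to\infty$ if and only if $\ln(N\rho)=o(\alpha)$. For deterministic mechanisms, this root is at least $2-o(1)$.
- For two workers with equal rates, we show that the infimum of the achievable ratios is exactly $2$ for every $\alpha\ge2$.

The general mechanism has large constants and is useful only at exponents far above physical values. Its role is to establish the growth rate of the best ratio.

Section II reviews earlier work, and Section III gives the model. Section IV presents the mechanisms, and Section V proves the lower bounds. Section VI combines and discusses the results. Section VII concludes.

## II. Related Work and Motivations

Approximate facility location without money was introduced in [2]. The $L_p$ norm of distances was studied on the line in [3] and in the plane in [4]. For $p\ge2$, the authors of [5] proved that the planar coordinate-wise median has tight ratio $2^{1-1/p}$; see also [6]. Raising this to the power $p=\alpha$ gives the ratio $2^{\alpha-1}$ quoted above. Strategyproof placement of an aerial BS for weighted users was studied in [7].

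Most work on randomization assumes that agents minimize expected distance. Under that assumption, the expected maximum distance cannot be approximated below $1.605-O(1/N)$ in the plane, or below $2-o(1)$ for many agents in high dimension [9]–[11]. The authors of [8] and [9] obtained deterministic mechanisms by lifting the facility into an extra dimension. Their ratios for maximum distance are $\sqrt2$ on the line and $\sqrt3$ in the plane. We borrow their view of height as a penalty, but simulate it with horizontal noise. Any fixed factor above $1$ in distance remains exponential in $\alpha$ when measured in power.

Two works on nonlinear costs are closest to ours. For concave costs on the line, Fotakis and Tzamos [12] gave a strategyproof lottery in which each agent's expected cost is at most the optimal maximum cost. They also showed that a bounded ratio is impossible for an exponential cost function. Our Proposition 5 is an analogue of their guarantee for convex power costs, with a polynomial loss in every fixed dimension. In strategyproof regression, Huang et al. [13] showed that, when agents have $p$-th power losses with $p\ne2$, mixing a midpoint with extrapolated points improves the squared-error ratio. Our two-worker lottery is of the same kind.

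We also use two classical ideas. The two-worker lottery imitates Groves payments [14]. The general mechanism protects a manipulable component by adding a strictly truthful one, as in [15]. To our knowledge, no earlier mechanism for the present problem has a ratio subexponential in $\alpha$.

## III. System Model: Randomized Mobile BS Deployment

### A. Power cost model

We consider the data crowdsourcing phase of [1], in which the rates $r_i>0$ are already fixed. Worker $i\in\{1,\dots,N\}$ has a private location $L_i\in\mathbb R^d$. The setting of [1] is $d=2$, but we allow any $d\ge1$. The BS has a fixed height $h\ge0$. Unlike [1], we take the task area to be all of $\mathbb R^d$.

Let $\alpha\ge2$ and $k=\alpha/2$. The path loss between a point $z$ and a BS above $y$ is
$$\ell(z,y)=(\|z-y\|^2+h^2)^k .$$
Up to positive constants, worker $i$'s cost is $\ell(L_i,y)$ and the platform's cost is $\sum_iw_i\ell(L_i,y)$, where $w_i=r_i/\sum_jr_j$. We write $\mathrm{OPT}(\mathbf L)$ for the minimum of the platform's cost over $y$.

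### B. Deployment mechanisms

A mechanism maps each profile $\mathbf L=(L_1,\dots,L_N)$ to a random location $Y$ with a finite $\alpha$-th moment. Its *loss function* is $F_{\mathbf L}(z)=\mathbb E\,\ell(z,Y)$.

**Definition 1.** (Strategyproofness) A mechanism is strategyproof if
$$F_{\mathbf L}(L_i)\le F_{(L_i',\mathbf L_{-i})}(L_i)\qquad\text{for all }\mathbf L,\ i,\ L_i'.$$

**Definition 2.** (Approximation ratio) The ratio of a mechanism is the least $\Gamma$ such that $\sum_iw_iF_{\mathbf L}(L_i)\le\Gamma\,\mathrm{OPT}(\mathbf L)$ for every $\mathbf L$. For given $d$ and $h$, let
$$\Gamma^*(N,\alpha,\rho)=\sup_{r_{\max}/r_{\min}\le\rho}\ \ \inf_{\text{strategyproof mechanisms}}\Gamma .$$

As a benchmark, deploying above $L_j$ with probability $w_j$ is strategyproof. Since $\ell(L_i,L_j)\le2^{\alpha-1}(\ell(L_i,y)+\ell(L_j,y))$ for every $y$, we have
$$\Gamma^*\le2^\alpha. \tag{1}$$

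## IV. Randomized Mobile BS Deployment Mechanisms

We design the loss function first and then find a lottery that produces it.

### A. Realizing a loss function by a lottery

**Definition 3.** (Admissible quadratic) A function $Q(z)=A\|z-y\|^2+B$ is admissible if $0<A\le1$ and $B\ge h^2$. For a finite real combination $F=\sum_j\omega_jQ_j^k$ of powers of admissible quadratics, define
$$\operatorname{mass}(F)=\sum_j\omega_jA_j^k=\lim_{\|z\|\to\infty}F(z)/\|z\|^\alpha .$$

**Theorem 1.** (Dufresne [16]) Let $(\mathsf B_t)$ be a standard Brownian motion and let $\nu>0$. Then $\int_0^\infty e^{2(\mathsf B_t-\nu t)}\,dt$ has the law of $1/(2\gamma_\nu)$, where $\gamma_\nu$ is a gamma variable with shape $\nu$ and scale $1$.

**Proposition 1.** Let $F=\sum_j\omega_jQ_j^k$, where every $Q_j$ is admissible, every $\omega_j\ge0$, and $\operatorname{mass}(F)=1$. Then some lottery has loss function $F$.

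*Proof.* Let $T\in\mathbb R^d$ have density proportional to $(1+\|y\|^2)^{-d-k}$. We first show that
$$\mathbb E\|z-HT\|^\alpha=(\|z\|^2+H^2)^k\qquad(H\ge0). \tag{2}$$
This is a classical conformal identity of the type used in [17]. The inverse stereographic projection $\pi:\mathbb R^d\to\mathbb S^d$ satisfies
$$\|\pi(z)-\pi(y)\|^2=\frac{4\|z-y\|^2}{(1+\|z\|^2)(1+\|y\|^2)}.$$
Surface measure on the sphere corresponds to a multiple of $(1+\|y\|^2)^{-d}dy$. By rotational symmetry, the integral of $\|\pi(z)-\pi(y)\|^\alpha$ against this measure is independent of $z$. Hence $\mathbb E\|z-T\|^\alpha$ is a constant times $(1+\|z\|^2)^k$. Letting $\|z\|\to\infty$ shows that the constant is $1$, and scaling gives (2).

Next, for each $H\ge h$, we find a random vector $Z_H$, independent of $T$, such that $Z_H+hT$ has the law of $HT$. If $H=h$, take $Z_H=0$. If $h=0$, take a copy of $HT$.

Otherwise, let $\nu=d/2+k$ and let $I$ be the integral in Theorem 1. Integrating a Gaussian density against the gamma density shows that $T$ has the law of $\sqrt I\,G$, where $G$ is an independent standard Gaussian vector. Split the integral at the almost surely finite time when $\mathsf B_t-\nu t$ first reaches $\ln(h/H)$. The strong Markov property gives $H^2I=\Sigma+h^2I'$, where $\Sigma\ge0$ and $I'$ is a copy of $I$ independent of $\Sigma$. Thus a centered Gaussian vector with random covariance $\Sigma\cdot\mathrm{Id}$ serves as $Z_H$.

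Applying (2) twice gives
$$\mathbb E\,\ell(z,y+Z_H)=\mathbb E\|z-y-Z_H-hT\|^\alpha=(\|z-y\|^2+H^2)^k .$$
Finally, write $Q_j=A_j(\|z-y_j\|^2+H_j^2)$, where $H_j\ge h$ by admissibility. Choose $j$ with probability $\omega_jA_j^k$ and deploy above $y_j+Z_{H_j}$. ∎

### B. A mechanism for two workers

**Proposition 2.** For two workers with equal rates, there are strategyproof mechanisms with ratio at most $2+\xi$ for every $\xi>0$.

*Proof.* For $t\in(1/2,1)$, let
$$Q_\pm(z)=\|t(L_1-z)\pm(1-t)(L_2-z)\|^2+h^2,\qquad F=\frac{Q_+^k+Q_-^k}{1+(2t-1)^\alpha}.$$
Proposition 1 applies. For fixed $z$, the value $F(z)$ is an even convex function of each vector $L_i-z$ separately. It is therefore minimized at $L_i=z$, which proves strategyproofness.

Each worker's loss is at most $2(t^2\|L_1-L_2\|^2+h^2)^k$, while $\mathrm{OPT}=(\|L_1-L_2\|^2/4+h^2)^k$. The ratio is at most $2(2t)^\alpha$, which tends to $2$ as $t\downarrow1/2$. ∎

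In the limit, $Q_+^k$ is the loss from the midpoint and $Q_-^k$ is a constant equal to the other worker's loss. Thus both workers make the same Groves payment. With more workers, Groves payments differ from worker to worker, whereas a lottery charges each worker only according to its true location. A different construction is needed.

### C. The enclosing ball mechanism

The loss function has two parts. A *penalty* $U$ discourages misreports but has little mass. A *correction* $W$ supplies the remaining mass near the center of the smallest enclosing ball, and it vanishes to second order on the boundary of that ball.

Fix an integer $m\ge4$, and put
$$\varepsilon=\frac1m,\qquad s=\min\{m,d+1\},\qquad K_m=4\alpha N^{s+1}(m+1)^{2s}e^{7\alpha/m}.$$
We also use
$$\Omega=N^{s+1}(m+1)^{2s-1},\qquad C=4km\,e^{6k\varepsilon}.$$
These constants satisfy
$$2C\Omega e^{8k\varepsilon}\le K_m. \tag{3}$$
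The construction is used only when $K_m\le2^\alpha$, and we assume this through Proposition 4. In particular, $k\ge2$.

Let $c$ and $R$ be the center and radius of the smallest ball containing the reports. Put $D=R^2+h^2$, so that
$$D^k=\min_y\max_i\ell(L_i,y).$$
Call $j$ a *boundary worker* if $\|L_j-c\|=R$. We use the standard fact that an enclosing ball is the smallest one if and only if its center lies in the convex hull of the reports on its boundary.

*1) The penalty.* Let $\Lambda$ be the set of probability vectors on the workers that have at most $s$ nonzero entries, all multiples of $1/m$. Listing $s$ workers and the first $s-1$ multiplicities shows that $|\Lambda|\le N^s(m+1)^{s-1}$. For $\lambda\in\Lambda$ and vectors $u_j$, write
$$\operatorname{Var}_\lambda(u_j)=\sum_j\lambda_j\Big\|u_j-\sum_{j'}\lambda_{j'}u_{j'}\Big\|^2=\min_a\sum_j\lambda_j\|u_j-a\|^2 .$$

Give each $\eta\in\{1,-\varepsilon\}^{\operatorname{supp}\lambda}$ the weight $\omega(\eta)=m^{|\{j:\eta_j=-\varepsilon\}|}$. After normalization, these weights make the $\eta_j$ independent with mean zero. For each worker $l$, define
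$$Q_{\lambda,\eta,l}(z)=\operatorname{Var}_\lambda\big(\eta_j(L_j-z)\big)+\varepsilon\|L_l-z\|^2+h^2,$$
and let
$$U_{\mathbf L}=\sum_{\lambda\in\Lambda}\sum_{l=1}^N\sum_\eta\omega(\eta)\,Q_{\lambda,\eta,l}^k .$$
The weights in this sum total at most $\Omega$.

As a function of $z$, $Q_{\lambda,\eta,l}$ is at least $h^2$ and has quadratic part $A\|z\|^2$, where
$$\varepsilon\le A=\operatorname{Var}_\lambda(\eta_j)+\varepsilon\le\frac{(1+\varepsilon)^2}4+\varepsilon\le\min\Big\{1,\frac{e^{6\varepsilon}}4\Big\}.$$
So it is admissible, and $\operatorname{mass}(U)$ does not depend on the reports. By (3),
$$C\operatorname{mass}(U)\le C\Omega e^{6k\varepsilon}2^{-\alpha}\le\tfrac12. \tag{4}$$

We now select one term of $U$, using Maurey's sampling argument [18]. By Carathéodory's theorem, $c$ is the mean location under some distribution on at most $d+1$ boundary workers. The empirical distribution $\lambda$ of $m$ independent samples from it belongs to $\Lambda$. Moreover,
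$$\operatorname{Var}_\lambda(L_j)=R^2-\Big\|\sum_j\lambda_jL_j-c\Big\|^2$$
has expectation $(1-\varepsilon)R^2$. Hence some $\lambda^*\in\Lambda$ supported on boundary workers satisfies
$$(1-\varepsilon)R^2\le V:=\operatorname{Var}_{\lambda^*}(L_j)\le R^2. \tag{5}$$
Take the first such $\lambda^*$ in a fixed ordering of $\Lambda$, and let $l^*$ be the boundary worker with the lowest index. These choices depend only on the boundary workers and their reports.

**Proposition 3.** Let $\mathbf L'=(L_i',\mathbf L_{-i})$, and let the ball be that of $\mathbf L$.

1. $U_{\mathbf L'}(L_i)\ge U_{\mathbf L}(L_i)$.
2. If $i$ is not a boundary worker of $\mathbf L$, then
$$C\big(U_{\mathbf L'}(L_i)-U_{\mathbf L}(L_i)\big)\ge4k^2e^{9k\varepsilon/2}D^{k-1}\|L_i'-L_i\|^2 .$$
3. For every $z$ in the ball, $U_{\mathbf L}(z)\le\Omega e^{8k\varepsilon}D^k$.

*Proof.* For parts 1 and 2, put $z=L_i$ and $v=L_i'-L_i$.

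Fix $(\lambda,l)$ and consider the sum over $\eta$. The term $\varepsilon\|L_l-z\|^2$ cannot decrease under the misreport, so we may replace it by its truthful value. If $i\notin\operatorname{supp}\lambda$, nothing else depends on $v$. Otherwise, fix all $\eta_j$ with $j\ne i$. Then $Q_{\lambda,\eta,l}^k$ is a convex function of the vector $\eta_iv$, which has mean zero. By Jensen's inequality, its weighted sum over $\eta_i$ is smallest at $v=0$. Thus no block $(\lambda,l)$ decreases, which proves part 1.

For part 2, consider the block $(\lambda^*,i)$. Since $i\notin\operatorname{supp}\lambda^*$, none of its terms decreases. The term with $\eta=\mathbf 1$ has weight $1$ and increases by
$$(V+h^2+\varepsilon\|v\|^2)^k-(V+h^2)^k\ge k\varepsilon(1-\varepsilon)^{k-1}D^{k-1}\|v\|^2 .$$
Multiply by $C$ and use $1-\varepsilon\ge e^{-3\varepsilon/2}$, which holds for $\varepsilon\le1/4$.

For part 3, the vector $\eta_j(L_j-z)-(c-z)$ equals either $L_j-c$ or $-\varepsilon(L_j-c)+(1+\varepsilon)(z-c)$. Its norm is at most $(1+2\varepsilon)R$. Therefore
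$$Q_{\lambda,\eta,l}(z)\le\big((1+2\varepsilon)^2+4\varepsilon\big)R^2+h^2\le e^{8\varepsilon}D ,$$
and summing over the terms completes the proof. ∎

*2) The correction.* Let $S(z)=\|z-c\|^2-R^2$, and define
$$Q_0=Q_{\lambda^*,\mathbf 1,l^*}=V+\varepsilon\|z-L_{l^*}\|^2+h^2,$$
$$Q_1=Q_0+(1-\varepsilon)S,\qquad Q_2=Q_0-\tfrac\varepsilon2S .$$
Since $\|L_{l^*}-c\|=R$, expansion gives
$$Q_1=\varepsilon\|z-L_{l^*}\|^2+(1-\varepsilon)\|z-c\|^2+\big(V-(1-\varepsilon)R^2\big)+h^2,$$
$$Q_2=\tfrac\varepsilon2\|z-2L_{l^*}+c\|^2+\big(V-\tfrac\varepsilon2R^2\big)+h^2 .$$
By (5), both are admissible, with leading coefficients $1$ and $\varepsilon/2$. They also satisfy
$$Q_1+(2m-2)Q_2=(2m-1)Q_0. \tag{6}$$

Define
$$W_{\mathbf L}=Q_1^k+(2m-2)Q_2^k-(2m-1)Q_0^k .$$
Its mass does not depend on the reports. Since $k\ge2$ and $m\ge4$,
$$\operatorname{mass}(W)\ge1-(2m-1)\varepsilon^k\ge\tfrac12 .$$
Together with (4), this shows that
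$$\theta=\frac{1-C\operatorname{mass}(U)}{\operatorname{mass}(W)}$$
is a constant in $(0,2]$.

**Proposition 4.** The function $W_{\mathbf L}$ is nonnegative everywhere. If $z$ is in the ball and $\delta=R-\|z-c\|$, then
$$\theta W_{\mathbf L}(z)\le4k^2e^{9k\varepsilon/2}D^{k-1}\delta^2 .$$

*Proof.* Nonnegativity follows from (6) and the convexity of $t\mapsto t^k$.

For $z$ in the ball, $|S(z)|\le\min\{R^2,2R\delta\}$. The three values $Q_0(z),Q_1(z),Q_2(z)$ therefore lie in $[0,(1+9\varepsilon/2)D]$. Expand $t^k$ about $Q_0(z)$ by Taylor's theorem. The constant and linear terms cancel by (6), so
$$W_{\mathbf L}(z)\le\frac{k^2}2e^{9k\varepsilon/2}D^{k-2}S(z)^2\Big[(1-\varepsilon)^2+\frac{(2m-2)\varepsilon^2}4\Big].$$
The bracket equals $(1-\varepsilon)(1-\varepsilon/2)\le1$. The claim follows from $S(z)^2\le4D\delta^2$ and $\theta\le2$. ∎

*3) The mechanism.*

> **Algorithm 1: Enclosing ball lottery (EBL) mechanism**
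>
> **Input:** Reports $\mathbf L$ and a fixed integer $m\ge4$.
>
> **Output:** The BS's service location $Y$.
>
> 1. If $K_m>2^\alpha$, return $L_1$.
> 2. Compute the smallest enclosing ball, $\lambda^*$ and $l^*$.
> 3. Form $F_{\mathbf L}=CU_{\mathbf L}+\theta W_{\mathbf L}$.
> 4. Draw $Y$ from the lottery that Proposition 1 gives for $F_{\mathbf L}$.

**Proposition 5.** For every $d\ge1$, $h\ge0$, $\alpha\ge2$ and $m\ge4$, the EBL mechanism is well defined and strategyproof. For every worker $i$,
$$F_{\mathbf L}(L_i)\le K_m\min_y\max_j\ell(L_j,y). \tag{7}$$
Its ratio is at most $N\rho K_m$ whenever $r_{\max}/r_{\min}\le\rho$.

*Proof.* If $K_m>2^\alpha$, the mechanism is a dictatorship. It is strategyproof, and each loss is at most $(4R^2+h^2)^k\le K_mD^k$. Now assume $K_m\le2^\alpha$.

The mass of $F_{\mathbf L}$ is $1$ by the choice of $\theta$. The only negative term is $-\theta(2m-1)Q_0^k$. The same power $Q_0^k$ occurs in $CU_{\mathbf L}$ with coefficient $C\ge4m>\theta(2m-1)$. After these two terms are combined, all coefficients are nonnegative, so Proposition 1 applies.

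For strategyproofness, suppose that worker $i$ reports $L_i'$, giving the profile $\mathbf L'$. There are three cases.

*Case 1: $i$ is a boundary worker of $\mathbf L$.* Proposition 4 gives $W_{\mathbf L}(L_i)=0\le W_{\mathbf L'}(L_i)$. The penalty cannot decrease, by Proposition 3.

*Case 2: both $L_i$ and $L_i'$ lie in the open ball.* The ball still encloses all reports, and the reports on its boundary are unchanged. It therefore remains the smallest ball, with the same $\lambda^*$ and $l^*$. Hence $W_{\mathbf L'}=W_{\mathbf L}$, and again the penalty cannot decrease.

*Case 3: $L_i$ lies in the open ball and $L_i'$ does not.* Then $\|L_i'-L_i\|\ge\delta:=R-\|L_i-c\|$. Since $W_{\mathbf L'}\ge0$, Proposition 4 shows that the value of $\theta W$ at $L_i$ decreases by at most $4k^2e^{9k\varepsilon/2}D^{k-1}\delta^2$. By part 2 of Proposition 3, the value of $CU$ increases by at least this amount.

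Thus no misreport is profitable.

To bound the loss, note that $k=m\cdot k\varepsilon\le me^{k\varepsilon}$ and $\delta^2\le D$. Proposition 4 then gives $\theta W_{\mathbf L}(L_i)\le CD^k$. By part 3 of Proposition 3 and (3),
$$F_{\mathbf L}(L_i)\le C(\Omega e^{8k\varepsilon}+1)D^k\le K_mD^k .$$
Finally, $\mathrm{OPT}(\mathbf L)\ge D^k\min_iw_i\ge D^k/(N\rho)$, which gives the ratio. ∎

## V. Lower Bounds for Strategyproof Deployment

We use the following observation from [19]. Workers who share a true location $z$ cannot lower the loss at $z$ by misreporting together. To see this, change their reports one at a time and apply Definition 1 at each step.

Throughout this section, $\mathbf e\in\mathbb R^d$ is a fixed unit vector.

### A. Two groups of workers

**Theorem 2.** (See [20]) For $\alpha\ge2$ and vectors $u,v$ in a Euclidean space,
$$\big\langle\|u\|^{\alpha-2}u-\|v\|^{\alpha-2}v,\ u-v\big\rangle\ge2^{2-\alpha}\|u-v\|^\alpha .$$

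**Proposition 6.** Suppose that $N\ge2$ workers have equal rates, and let $w_0=\lfloor N/2\rfloor/N$. The ratio $\Gamma$ of a strategyproof mechanism satisfies:

1. $\Gamma\ge2^\alpha w_0$ if the mechanism is deterministic;
2. $\Gamma\ge4w_0$ in all cases;
3. $\Gamma\ge2^\alpha w_0$ if $Y$ always lies in the convex hull of the reports.

*Proof.* Assume that $\Gamma$ is finite. Split the workers into two groups, each of weight at least $w_0$.

Part 1 is the classical argument of [2]. Place the groups at distant points $z_1,z_2$, and let $y$ be the output. Without loss of generality, $\|y-z_2\|\ge\|z_1-z_2\|/2$. When the groups are at $y$ and $z_2$, the output must still be $y$, since otherwise the first group would report $z_1$. Hence
$$\Gamma\ge w_0\left(\frac{\|y-z_2\|^2+h^2}{\|y-z_2\|^2/4+h^2}\right)^k .$$
Now let $\|z_1-z_2\|\to\infty$.

For parts 2 and 3, let $F_{a,b}(t)$ be the loss at $t\mathbf e$ when the groups report $a\mathbf e$ and $b\mathbf e$, for integers $a<b$. Define
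$$\Phi(n)=\liminf_{M\to\infty}\frac1M\sum_{a=1}^M\big[F_{a,a+n}(a)+F_{a,a+n}(a+n)\big],\qquad \varphi=\liminf_{n\to\infty}\frac{\Phi(n)}{n^\alpha}.$$
Each bracket is at most $\Gamma(n^2/4+h^2)^k/w_0$. Therefore
$$\Gamma\ge2^\alpha w_0\varphi. \tag{8}$$

Let $b=a+n$ with $n\ge2$. For a realized output $y$, put $\psi(t)=\ell(t\mathbf e,y)$ and
$$\Delta=\psi(a)+\psi(b)-\psi(a+1)-\psi(b-1)=\int_0^1\big[\psi'(b-t)-\psi'(a+t)\big]dt .$$
A group at $a+1$ could report $a$, and a group at $b-1$ could report $b$. Hence
$$F_{a,b}(a)+F_{a,b}(b)\ge F_{a+1,b}(a+1)+F_{a,b-1}(b-1)+\mathbb E_{a,b}\Delta .$$
Average this over $a$. For fixed $n$ the losses are bounded, so shifting the index does not affect the limit. We obtain
$$\Phi(n)-\Phi(n-1)\ge\liminf_{M\to\infty}\frac1M\sum_{a=1}^M\mathbb E_{a,a+n}\Delta. \tag{9}$$

Apply Theorem 2 to $(t\mathbf e-y,h)$ and $(t'\mathbf e-y,h)$. For $t\ge t'$, it gives $\psi'(t)-\psi'(t')\ge\alpha2^{2-\alpha}(t-t')^{\alpha-1}$. Thus $\Delta\ge\alpha2^{2-\alpha}(n-2)^{\alpha-1}$. Summing (9) yields $\varphi\ge2^{2-\alpha}$, and (8) proves part 2.

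In part 3, we have $y=(a+\tau n)\mathbf e$ for some $\tau\in[0,1]$. Put
$$f=\tau^\alpha+(1-\tau)^\alpha,\qquad g=\tau^{\alpha-1}+(1-\tau)^{\alpha-1}.$$
As $n\to\infty$, uniformly in $a$ and $\tau$,
$$\psi(a)+\psi(b)=n^\alpha(f+o(1)),\qquad\Delta=\alpha n^{\alpha-1}(g+o(1)).$$
Moreover, $g-f\ge2^{2-\alpha}\tau(1-\tau)$ and $1-f\le\alpha\min\{\tau,1-\tau\}\le2\alpha\tau(1-\tau)$. So $g\ge\kappa+(1-\kappa)f$, where $\kappa=2^{1-\alpha}/\alpha$. Now (9) gives
$$\Phi(n)-\Phi(n-1)\ge\alpha n^{\alpha-1}\big(\kappa+(1-\kappa)\varphi-o(1)\big).$$
Summing yields $\varphi\ge\kappa+(1-\kappa)\varphi$, so $\varphi\ge1$. Part 3 follows from (8). ∎

### B. Three groups of workers

By Propositions 2 and 6, the infimum ratio for two workers with equal rates is exactly $2$. A third group of small weight can force a much larger ratio. The reason is that loss functions are convex. When the light group exaggerates its distance, its true location lies between two reports whose losses the mechanism must keep low.

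**Proposition 7.** For every $d\ge1$, $h\ge0$, $\alpha\ge2$, $\rho\ge1$ and $N\ge3$,
$$\Gamma^*(N,\alpha,\rho)\ge\tfrac19\min\{2^\alpha,N\rho\}^{1/54}.$$

*Proof.* Let $\mu=\min\{2^\alpha,N\rho\}$. We may assume $\mu>8$, since otherwise the bound is below $1$.

We first choose the rates. We need a light group of weight $w\in[1/\mu,2/\mu]$ and two heavy groups of weight at least $1/4$ each.

- If $N\ge\mu$, use equal rates and put $\lceil N/\mu\rceil$ workers in the light group. Split the rest as evenly as possible. Each part has at least $3N/8-1/2\ge N/4$ workers.
- If $N<\mu$, give one worker rate $1$ and all others rate $\mu/N\le\rho$. That worker forms the light group, and its weight lies in $[1/\mu,3/(2\mu)]$. An even split of the others gives weights of at least $\lfloor(N-1)/2\rfloor/N\ge1/4$.

Put $b=w^{-1/\alpha}\in(1,2]$ and $\beta=b-1$. Consider a strategyproof mechanism with finite ratio $\Gamma$, and fix a scale $\sigma>0$. For $t\ge0$, let $\mathbf L^t$ place the heavy groups at $\pm\sigma\mathbf e$ and the light group at $b_t\sigma\mathbf e$, where
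$$b_t=b+t(b+1).$$
Define
$$p_t(x)=\sigma^{-1}F_{\mathbf L^t}(x\sigma\mathbf e)^{1/\alpha}.$$
By Minkowski's inequality, $p_t$ is convex and $p_t(x)+p_t(x')\ge|x-x'|$.

A BS above $t\sigma\mathbf e$ is within horizontal distance $(1+t)\sigma$ of both heavy groups. Its horizontal distance from the light group is $b(1+t)\sigma$. Since $wb^\alpha=1$,
$$\mathrm{OPT}(\mathbf L^t)\le2(1+t)^\alpha(\sigma+h)^\alpha .$$
With $q=(8\Gamma)^{1/\alpha}(1+h/\sigma)$, the approximation guarantee implies
$$p_t(\pm1)\le q(1+t),\qquad p_t(b_t)\le qb(1+t). \tag{10}$$

In $\mathbf L^0$, the light group is at $b\sigma\mathbf e$, and
$$p_0(b)\ge b+1-p_0(-1)\ge2+\beta-q .$$
Suppose that it reports $b_t\sigma\mathbf e$ with $t=\beta/6$. The point $b$ lies a fraction $6/(8+\beta)$ of the way from $1$ to $b_t$. By convexity, (10) and $\beta\le1$,
$$p_t(b)\le q\Big(1+\frac\beta6\Big)\Big(1+\frac{6\beta}{8+\beta}\Big)=q\Big(1+\frac\beta6+\beta\,\frac{6+\beta}{8+\beta}\Big)\le q\Big(1+\frac{17\beta}{18}\Big).$$

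Strategyproofness requires $p_0(b)\le p_t(b)$. Hence $2+\beta\le q(2+17\beta/18)$, and so
$$\ln q\ge\frac{\beta}{18(2+\beta)}\ge\frac{\ln b}{54}.$$
Letting $\sigma\to\infty$ gives $8\Gamma\ge w^{-1/54}\ge(\mu/2)^{1/54}$. Since $2^{1/54}<9/8$, the claim follows. ∎

## VI. Optimal Ratio and Discussions

**Proposition 8.** Let $N\ge3$, $\alpha\ge2$, $\rho\ge1$ and $h\ge0$. All implicit constants below are absolute.

1. In the plane,
$$\tfrac19\min\{2^\alpha,N\rho\}^{1/54}\le\Gamma^*\le\min\{2^\alpha,\ 4e^7\rho N^5(\alpha+4)^7\}.$$
If also $N\rho\ge\alpha$, then $\ln\Gamma^*=\Theta(\min\{\alpha,\ln(N\rho)\})$.
2. In every dimension, $\Gamma^*\le\rho\exp\big(O(\sqrt{\alpha\ln(N\alpha)})\big)$.
3. Let $\alpha\to\infty$, with $N,\rho,d,h$ depending arbitrarily on $\alpha$. Then $(\Gamma^*)^{1/\alpha}\to1$ if and only if $\ln(N\rho)=o(\alpha)$.

*Proof.* For part 1, take $m=\lceil\alpha\rceil+2$. Then $s=3$ and $K_m\le4e^7N^4(\alpha+4)^7$. The displayed bounds follow from (1) and Propositions 5 and 7. If $N\rho\ge\alpha$, the polynomial bound is $(N\rho)^{O(1)}$. Proposition 6 gives $\Gamma^*\ge4/3$, which absorbs the factor $1/9$ when logarithms are taken.

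For part 2, inequality (1) suffices if $\ln(N\alpha)>\alpha$. Otherwise, let $x=\sqrt{\alpha/\ln(N\alpha)}\ge1$ and $m=\lceil x\rceil+3\in[x,5x]$. Since $s\le m$,
$$\ln(NK_m)\le\ln(4\alpha)+(m+2)\ln N+2m\ln(m+1)+\frac{7\alpha}m=O\big(\sqrt{\alpha\ln(N\alpha)}\big).$$

Part 3 follows from part 2 in one direction and from Proposition 7 in the other. ∎

The guarantee also controls realized distances. By (7) and Jensen's inequality, the EBL mechanism satisfies
$$\mathbb E\max_i\sqrt{\|L_i-Y\|^2+h^2}\le(NK_m)^{1/\alpha}\sqrt{R^2+h^2}.$$
If $\ln N=o(\alpha)$ and $m$ is chosen as in part 2, the factor tends to $1$ in every dimension. Thus the lower bounds of about $1.605$ and $2$ in [9]–[11], which concern agents who minimize expected distance, do not carry over to agents who minimize a sufficiently high moment.

The results have three limitations.

- **Unbounded support.** The lotteries can place the BS arbitrarily far away, so the upper bounds do not cover a bounded task area. Proposition 6 shows that some deployment outside the convex hull of the reports is unavoidable for a subexponential ratio.
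- **Expected power.** Strategyproofness holds in expectation, for a common exponent $\alpha$ known to the mechanism.
- **Large exponents.** In the plane, the condition $K_m\le2^\alpha$ requires $\alpha$ to be at least several dozen. Only the two-worker mechanism gives an improvement at typical radio exponents.

## VII. Conclusion

In this paper, we have studied BS deployment over the whole plane for workers who minimize expected power. We have constructed a strategyproof lottery whose ratio is polynomial in the path-loss exponent, the number of workers and the rate spread, whereas deterministic mechanisms need a ratio exponential in the exponent. We have also proved a lower bound which shows that, for $N\ge3$ and $N\rho\ge\alpha$, the best ratio for worst-case rates is $\min\{2^\alpha,N\rho\}^{\Theta(1)}$. The exact constant in this exponent remains open. So does the question of whether the planar ratio stays bounded as $\alpha\to\infty$ for fixed $N\ge3$ and $\rho$.
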